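# The Degree and Sample Complexity of Log-SOS-Concave Maximum Likelihood Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the cost in high dimension of fitting a density $\exp(-g(x))$, with $g$ an sos-convex polynomial, by maximum likelihood. Let the true density on $\mathbb{R}^p$ have a potential with Hessian between $I/2$ and $2I$. Up to logarithmic factors, the degree needed for Kullback–Leibler error $\varepsilon$ is $p^{3/2}\varepsilon^{-1/2}$ on the whole space and $p^{5/4}\varepsilon^{-1/4}$ on a ball of radius of order $\sqrt p$. At constant accuracy, the lower bounds hold for a density that a convex polynomial of degree $p^{3/4}$ fits almost exactly. We deduce that on the ball the estimator needs $(p/\varepsilon)^{(1/4+o(1))p}$ samples, however its degree is chosen, and that this many suffice. Another estimator reaches constant accuracy with $2^{O(p)}$ samples. The main tool is a family of linear functionals, built from random plane waves, that remain almost nonnegative on squares of degree far above the dimension.

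## 1 Introduction

Suppose that $x_1,\dots,x_n\in\mathbb{R}^p$ are drawn independently from a log-concave density $f$. One estimates $f$ by maximizing

$$\ell(f')=\sum_{i=1}^n\log f'(x_i) \tag{1.1}$$

over a class of candidates $f'$. In [Cule et al. (2010)] every log-concave density is a candidate. The rate of that estimator in fixed dimension is known up to logarithms [Kim and Samworth (2016)], [Kur et al. (2019)]. The latter paper also shows that every estimator needs $2^{\Omega(p)}$ samples on the full class.

A smooth alternative is proposed in [Hu and Cytrynbaum]. The candidates are the densities $e^{-g}$ on a compact convex set, where $g$ is an sos-convex polynomial of degree at most $d$. Convexity is NP-hard to recognize [Ahmadi et al. (2013)], whereas sos-convexity is a semidefinite constraint. That paper conjectures that sos-convex polynomials are dense among convex functions, and asks how the estimator behaves as $d$ grows. Denseness is now known; see [Curmei and Hall (2020)] and [Gammer (2026)]. It is also known that sos-convexity is strictly stronger than convexity [Ahmadi and Parrilo (2013)]. Neither fact says what degree, or how many samples, the estimator needs when $p$ is large.

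We answer both questions for smooth, strongly log-concave densities. At constant accuracy, the results are as follows.

(1) The necessary and sufficient degree is $p^{3/2+o(1)}$ on $\mathbb{R}^p$, and $p^{5/4+o(1)}$ on a ball of radius $100\sqrt p$.

(2) For our hard density, a polynomial that is only required to be convex needs degree at most $p^{3/4}$.

(3) On the ball, the estimator with the best degree has sample complexity $p^{(1/4+o(1))p}$, although the same class can be learned from $2^{O(p)}$ samples.

For (3) it is essential that the degree in (1) is superlinear, because a model of degree $O(p)$ has only $2^{O(p)}$ parameters. The classical sum-of-squares lower bounds of [Grigoriev (2001)] and [Schoenebeck (2008)] concern the Boolean cube, where linear degree always suffices. We transfer their equivalence-class argument to frequency space, with random plane waves in place of parity constraints. Degree bounds in terms of the accuracy, for a fixed polynomial, are discussed in [Blomenhofer et al. (2026)].

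Our upper bound uses two familiar devices: convolution with a squared polynomial kernel, as in [Fang and Fawzi (2021)], and a radial correction, as in [Shvedov (1982)] and [Bondarenko et al. (2026)].

Section 2 collects background, and Section 3 states the results. Sections 4 and 5 bound the degree from above and below. Section 6 treats the sample size.

## 2 SOS-Convexity and Log-Concavity

We write $B_r$ for the centered Euclidean ball of radius $r$, $\gamma_v$ for the density of $N(0,vI)$, and $L=\log p$. The letters $c,C$ denote positive absolute constants that may change from line to line.

### 2.1 Sums of Squares

A polynomial is *sos* if it is a sum of squares of polynomials. An *sos-matrix* is a product $M(x)^TM(x)$ with $M$ a polynomial matrix. A polynomial is *sos-convex* if its Hessian is an sos-matrix [Helton and Nie (2010)].

In bounded degree these three cones are closed, so they are preserved by averaging. Taylor's formula with integral remainder then shows that, for sos-convex $g$ and fixed $y$, both

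$$g(x)-g(y)-\nabla g(y)^T(x-y)\qquad\text{and}\qquad g(x+y)-g(x)-\nabla g(x)^Ty \tag{2.1}$$

are sos in $x$.

**Lemma 2.1.** *Let $q$ be a real, possibly vector-valued, polynomial of degree at most $d$. Then*

*(1) $\sup_{B_r}|q|^2\le\binom{d+p+2}{p+2}\operatorname{vol}(B_r)^{-1}\int_{B_r}|q|^2$;*

*(2) $|q(z)|\le e^{Cd(1+|z|/r)}\sup_{B_r}|q|$ for all $z\in\mathbb{C}^p$.*

*Proof.* The uniform measure on $B_r$ is a projection of the uniform measure on a sphere in $\mathbb{R}^{p+2}$. By rotation invariance, the reproducing kernel of the polynomials of degree at most $d$ on that sphere equals the dimension of this space on the diagonal. This gives (1).

For (2), let $e,e'$ be unit vectors along the real and imaginary parts of $z$. Apply Bernstein's growth inequality in each variable to $(s,t)\mapsto q(r(se+te')/2)$, starting from $[-1,1]^2$. □

### 2.2 Log-Concave Densities

Let $H$ denote differential entropy and $\mathrm{KL}$ the Kullback–Leibler divergence. If $f$ and $e^{-g}$ are densities on a set $K$, then

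$$\mathrm{KL}(f\|e^{-g})=\mathbb{E}_f\,g-H(f)\ge0. \tag{2.2}$$

**Lemma 2.2.** *If $K$ is compact and convex and $g$ is continuous and convex, then*

$$\mathbb{E}_f\,g-\min_K g\le2\,\mathrm{KL}(f\|e^{-g})+2p.$$

*Proof.* Let $X\sim f$ and let $x^*$ minimize $g$ on $K$. Applying (2.2) to the law of $(X+x^*)/2$ gives $H(f)-p\log2\le(\mathbb{E}_f\,g+\min_Kg)/2$. Now rearrange. □

Call $V:\mathbb{R}^p\to\mathbb{R}$ *well conditioned* if $V-|x|^2/4$ and $|x|^2-V$ are convex. We use the following standard properties of the law proportional to $e^{-V}$, also when it is conditioned on a convex set; see [Bakry et al. (2014)].

- The Poincaré inequality $\operatorname{Var}u\le2\,\mathbb{E}|\nabla u|^2$ holds.
- For 1-Lipschitz $u$ and $t\geq 0$, we have $\mathbb{P}(u\ge\mathbb{E}u+t)\le e^{-t^2/4}$.
- The mean squared distance from the mode is at most $2p$.

**Lemma 2.3.** *If $U$ and $V$ are well conditioned, then $\operatorname{Var}(\Delta U)\le Cp$ under the law proportional to $e^{-V}$ on $\mathbb{R}^p$.*

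*Proof.* By mollification we may assume smoothness. Subtract a linear function from $U$ so that $\mathbb{E}\nabla U=0$. Then $\mathbb{E}|\nabla U|^2\le8p$ and $\mathbb{E}|\nabla V|^2=\mathbb{E}\Delta V\le2p$. The integrated Bochner identity gives

$$\mathbb{E}(\Delta U-\nabla V^T\nabla U)^2=\mathbb{E}\|\nabla^2U\|_{HS}^2+\mathbb{E}\,\nabla U^T(\nabla^2V)\nabla U\le Cp.$$

The Poincaré inequality gives $\operatorname{Var}(\nabla V^T\nabla U)\le Cp$. □

## 3 The Estimation Problem in High Dimension

### 3.1 Problem Setup

Let $K=B_R$ with $100\sqrt p\le R\le\infty$. The true density belongs to

$$\mathcal W=\{f\propto e^{-V}\text{ on }K:\ V\text{ is well conditioned and }\nabla V(0)=0\}.$$

The model of even degree $d$ is

$$\mathcal F_d=\{f'\propto e^{-g}\text{ on }K:\ g\text{ is sos-convex of degree at most }d\}.$$

We write $\hat f_{n,d}$ for any maximizer of (1.1) over $\mathcal F_d$. Its error is never smaller than

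$$\mathcal E_d(f)=\inf_{f'\in\mathcal F_d}\mathrm{KL}(f\|f').$$

Fix $a>0$. Throughout, $p$ is sufficiently large in terms of $a$, and $p^{-a}\le\varepsilon\le1$. Put

$$\Lambda=(p/\varepsilon)^{1/4},\qquad D=\min\{p\Lambda^2,\ R\sqrt p\,\Lambda\}. \tag{3.1}$$

### 3.2 Main Results

**Theorem 3.1** (Degree)**.**

*(i) If $d\ge CD$, then $\mathcal E_d(f)\le\varepsilon/2$ for every $f\in\mathcal W$.*

*(ii) There is $f\in\mathcal W$ such that $\mathcal E_d(f)>\varepsilon$ for every $d\le D/L^{15}$.*

*(iii) For $\varepsilon=1$, the density in (ii) also satisfies $\mathrm{KL}(f\|e^{-s})\le e^{-\sqrt p}$ for a density $e^{-s}$ on $K$, where $s$ is a globally convex polynomial of degree at most $p^{3/4}$.*

**Theorem 3.2** (Sample size)**.** *Let $R=100\sqrt p$. Each conclusion below holds with probability $1-o(1)$ as $p\to\infty$.*

*(i) For a suitable $d=O(p\Lambda)$, every $f\in\mathcal W$ and every $n\ge(C\Lambda)^p$, we have $\mathrm{KL}(f\|\hat f_{n,d})\le\varepsilon$.*

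*(ii) There is $f\in\mathcal W$ such that, if $n\le(\Lambda/L^{16})^p$, then $\mathrm{KL}(f\|\hat f_{n,d})>\varepsilon$ for all $d$ simultaneously.*

*(iii) There is an estimator $\tilde f_n\in\mathcal W$ with $\mathrm{KL}(f\|\tilde f_n)\le\varepsilon$ for every $f\in\mathcal W$ and every $n\ge(C/\sqrt\varepsilon)^p$.*

Part (ii) covers every rule for choosing the degree, including one that knows $f$.

## 4 Approximation by SOS-Convex Polynomials

### 4.1 A Smoothing Lemma

**Lemma 4.1.** *Let $d\ge Cp$ and $r>0$. There is a rotation-invariant random vector $Y\in B_r$ with $\mathbb{E}|Y|^2\le C(pr/d)^2$ and the following property. If $V$ is convex and $|V|\le M$ on $B_{4r}$, then some sos-convex $g$ of degree at most $d$ satisfies*

$$|g(x)-\mathbb{E}V(x+Y)|\le CMd^{-37}\qquad(x\in B_r).$$

In particular, 1-Lipschitz convex functions on $\mathbb{R}^p$ can be approximated uniformly on $B_r$ within $Cpr/d$. This is a quantitative form of denseness.

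*Proof.* By scaling, take $r=M=1$. Let $N\ge18$ be the largest odd integer not exceeding $d/(126p)$, and let $T_N$ be the Chebyshev polynomial. Define

$$\kappa(x)=c_0\Big(\frac{T_N(s)}{Ns}\Big)^{42p},\qquad s=|x|/4,$$

where $c_0$ is chosen so that $\int_{B_1}\kappa=1$. This is a squared polynomial in $x$ of degree at most $d/3$. Let $Y$ have density $\kappa$ on $B_1$.

For $s\le1$ we have $|T_N(s)|=|\sin(N\arcsin s)|$. The quotient therefore has modulus at most $1/(Ns)$, and at least $1/2$ when $s\le1/N$. Hence on $B_4$,

$$\kappa(x)\le\frac{(2/(Ns))^{42p}}{\operatorname{vol}(B_{4/N})}.$$

Integration gives $\mathbb{P}(N|Y|/4\ge t)\le(4/t)^{41p}$, so $\mathbb{E}|Y|^2\le C/N^2$. For $1\le|x|\le4$ we also get

$$\kappa(x)\operatorname{vol}(B_4)\le(9/N)^{41p}\le\beta:=Cd^{-41}. \tag{4.1}$$

Let $\chi\geq 0$ be a radial cutoff with a fixed smooth profile, equal to 1 on $B_2$ and to 0 outside $B_3$. The polynomial $g_0=(\chi V)*\kappa$ is within $C\beta$ of $\mathbb{E}V(x+Y)$ on $B_1$.

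Since $|\nabla V|\le2$ on $B_3$, we have $\nabla^2(\chi V)\succeq-C_0\mathbf 1_{B_3\setminus B_2}I$ as distributions, with $C_0$ absolute. Write the radial polynomial $\mathbf 1_{B_3\setminus B_2}*\kappa$ as $e(|x|^2)$. Then $\nabla^2g_0+C_0e(|x|^2)I$ is an sos-matrix. By (4.1) and Markov's inequality for polynomials, $0\le e\le\beta$ and $|e'|\le d^2\beta$ on $[0,1]$.

Define a univariate polynomial $P$ by

$$P(0)=0,\qquad P'(0)=e(0),\qquad P''=\beta+(e')^2/\beta.$$

On $[0,\infty)$ we have $P''\ge0$ and $P'\ge e\ge0$. On $[0,1]$ we have $|P|\le Cd^4\beta$. A polynomial that is nonnegative on $[0,\infty)$ has the form $\sigma_0(t)+t\sigma_1(t)$ with $\sigma_0,\sigma_1$ sos, so it becomes sos after substituting $t=|x|^2$. Since

$$\nabla^2[P(|x|^2)]=2P'(|x|^2)I+4P''(|x|^2)xx^T,$$

the polynomial $g=g_0+C_0P(|x|^2)$ has all the required properties. □

### 4.2 Proof of Theorem 3.1(i)

Normalize $V(0)=0$, so that $|x|^2/4\le V\le|x|^2$. Apply Lemma 4.1 with $r=\min\{R,C_1\sqrt d\}$, where $C_1$ is a large constant. Put $W(x)=\mathbb{E}V(x+Y)$ and $t=\mathbb{E}|Y|^2/(2p)$. For our range of $d$ we have $\mathbb{E}|Y|^2\le p$, and thus $V\le W\le V+p$.

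The mean of $V(x+\cdot)-V(x)$ on the sphere of radius $\rho$ equals

$$\int_0^\rho\frac sp\,\big(\text{mean of }\Delta V\text{ on }x+B_s\big)\,ds.$$

Therefore $W-V=t\Delta U$, where $U$ is an average of translates of $V$ and is well conditioned.

Let $\mu_s\propto e^{-(1-s)V-sW}$ on $\mathbb{R}^p$. Its mode lies in $B_{4\sqrt p}$, so $\mu_s(K)\ge1/2$. Let $f_W\propto e^{-W}$ on $K$. Taylor's formula for the logarithm of the normalizing constant and Lemma 2.3 give

$$\mathrm{KL}(f\|f_W)=\int_0^1(1-s)\operatorname{Var}_{\mu_s(\cdot|K)}(W-V)\,ds\le Ct^2p\le\frac{Cp^3r^4}{d^4}. \tag{4.2}$$

Replacing $W$ by $g$ changes the divergence by

$$\mathbb{E}_f(g-W)+\log\frac{\int_Ke^{-g}}{\int_Ke^{-W}}.$$

On $B_r$ the two potentials differ by at most $Cr^2d^{-37}$. If $r<R$, then $r=C_1\sqrt d$. In that case Lemma 2.1(2) and convexity along rays give

$$r|x|/5\le g(x)\le2r^2e^{|x|^2/8}\qquad(|x|\ge r).$$

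Since $f\le C^pe^{-|x|^2/4}$ and $\int_Ke^{-W}\ge C^{-p}$, the region outside $B_r$ contributes at most $e^{-d}$. We conclude that

$$\mathcal E_d(f)\le Cp^3\min\{d^{-2},\,R^4d^{-4}\},$$

which is at most $\varepsilon/2$ when $d\ge CD$. □

## 5 A Superlinear Lower Bound on the Degree

We construct two densities. The second has larger entropy than the first, yet sos-convex polynomials have essentially no larger expectation under it. By (2.2), no such polynomial can then fit the first density well.

**Proposition 5.1.** *Fix $b\ge1$ and let $p$ be large in terms of $b$. Suppose that*

$$p^{3/4}L\le\Omega\le p^b,\qquad64\sqrt p\le R\le\Omega.$$

*There are an even, well conditioned $V$ and an even density $f_1$ on $B_R$ such that, with $f_0\propto e^{-V}$ on $B_R$:*

*(1) $H(f_1)\ge H(f_0)+p^3/(200\,\Omega^4L^6)$;*

*(2) $\int Gf_1\le(1+p^{-4b})\int Gf_0$ whenever $G$ is both sos and sos-convex and has degree at most $R\Omega$.*

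The proof occupies Sections 5.1–5.4. There we use the parameters

$$d=R\Omega,\quad\omega=\frac{\Omega L}{\sqrt p},\quad\eta=\frac p{\Omega^2},\quad\sigma=\frac{p^{3/2}}{\Omega^2L^3},\quad m=p^{\lceil8b+20\rceil},\quad k=\frac p{L^{3/2}}.$$

They satisfy

$$\eta\omega^2=L^2,\qquad\eta\sqrt p\le L^{-2},\qquad\sigma\omega^2=\sqrt p/L,\qquad\sigma\le L^{-5},\qquad d\ge\max\{R^2,p^{5/4}\}.$$

A quantity is *negligible* if it is $O(p^{-A})$ for every fixed $A$.

### 5.1 Random Plane Waves

Choose $\xi_1,\dots,\xi_m$ uniformly from $\{\pm\omega/\sqrt p\}^p$ and signs $\epsilon_1,\dots,\epsilon_m$ uniformly from $\{\pm1\}$, all independently. For $\alpha\in\mathbb{Z}^m$ write $\xi_\alpha=\sum_j\alpha_j\xi_j$. With $w=\sigma\sqrt{2/m}$, set

$$h(x)=w\sum_{j=1}^m\epsilon_j\cos(\xi_j^Tx),\qquad\tau(x)=\frac{(|x|-2\sqrt p)_+^2}8,$$

$$V=\frac{|x|^2}2-\tau+h,\qquad F=\gamma_1e^{\tau-h}.$$

The term $\tau$ gives $F$ slightly heavier tails than $\gamma_1$, which will let us discard distant regions.

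**Lemma 5.2.** *The waves can be chosen so that $\|\nabla^2h\|\le1/4$ everywhere, $\int F\le4$, and*

$$|\xi_\alpha|^2\ge\omega^2|\alpha|^2/2\quad\text{whenever }\alpha\text{ has at most }2k\text{ nonzero entries.} \tag{5.1}$$

*In particular, $V$ is well conditioned.*

*Proof.* A random $p\times m$ sign matrix divided by $\sqrt p$ preserves, up to a factor $1\pm\frac12$, the squared norms of all vectors with at most $cp/\log m$ nonzero entries, with probability $1-o(1)$ [Baraniuk et al. (2008)]. This gives (5.1).

For fixed $x$ and a unit vector $y$, the quantity $y^T\nabla^2h(x)y$ is a sum of independent centered terms. Their total variance is at most $3mw^2\omega^4/p^2=6/(pL^2)$, and each is bounded by $w\omega^2\le1/(pL^2)$. By Bernstein's inequality, the sum exceeds $1/10$ in modulus with probability at most $2e^{-cpL^2}$.

The function $h$ has period $2\pi\sqrt p/\omega$ in every coordinate, and its third derivatives are polynomially bounded in $p$. Thus a union bound over a net of $e^{O(pL)}$ pairs $(x,y)$ gives $\|\nabla^2h\|\le1/4$ with probability $1-o(1)$.

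Finally, $\mathbb{E}e^{-h(x)}\le e^{\sigma^2}$ and $\int\gamma_1e^\tau=1+o(1)$. Hence $\int F\le4$ with probability at least $2/3$. □

Fix such a choice, and let $\zeta\sim N(0,\eta I)$. The constant term of $h^2$ is $\sigma^2$, and by (5.1) all its other frequencies have length at least $\omega$. Averaging over $\zeta$ damps these by a factor of at most $e^{-L^2/2}$. Hence, uniformly in $x$,

$$\mathbb{E}\,h(x+\zeta)^2=(1+o(1))\sigma^2. \tag{5.2}$$

### 5.2 Band-Limited Squares

Let $\mathcal A=\{\alpha\in\mathbb{Z}^m:|\alpha|^2\le k\}$. Its elements have $\ell_1$-norm at most $k$, so $|\mathcal A|\le(2m+1)^k=e^{o(p)}$. For a real integrable function $Q$, define a real trigonometric polynomial on the $m$-dimensional torus by

$$\Phi[Q](\theta)=\sum_{\alpha\in\mathcal A}e^{i\alpha^T\theta}\int Q(x)e^{-i\xi_\alpha^Tx}\,dx.$$

This functional acts as if the $m$ phases $\xi_j^Tx$ could be prescribed arbitrarily, although $m$ is much larger than $p$. A band-limited square cannot detect the inconsistency.

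**Lemma 5.3.** *Let $\psi\in L^2(\mathbb{R}^p)$ have Fourier transform supported in $B_\rho$, where $8\rho^2\le k\omega^2$. Then $\Phi[|\psi|^2](\theta)\ge0$ for all $\theta$.*

*Proof.* For $\xi\in B_\rho$, let $\mathcal A_\xi=\{\alpha\in\mathcal A:\xi+\xi_\alpha\in B_\rho\}$. If $\alpha,\alpha'\in\mathcal A_\xi$, then $|\xi_{\alpha'-\alpha}|\le2\rho$, and (5.1) gives $\alpha'-\alpha\in\mathcal A$. Thus $\mathcal A_\xi-\alpha\subseteq\mathcal A_{\xi+\xi_\alpha}$. The same argument with $-\alpha\in\mathcal A_{\xi+\xi_\alpha}$ shows that the two sets are equal.

Using the unitary Fourier transform, put

$$S(\xi)=\sum_{\alpha\in\mathcal A_\xi}e^{i\alpha^T\theta}\hat\psi(\xi+\xi_\alpha).$$

Then $S(\xi+\xi_\alpha)=e^{-i\alpha^T\theta}S(\xi)$ for $\alpha\in\mathcal A_\xi$. We obtain

$$\Phi[|\psi|^2](\theta)=\int_{B_\rho}S(\xi)\overline{\hat\psi(\xi)}\,d\xi=\int_{B_\rho}\frac{|S(\xi)|^2}{|\mathcal A_\xi|}\,d\xi\ge0.$$

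The first equality is Plancherel's theorem. For the second, expand $\overline{S(\xi)}$ on the right and substitute $\xi'=\xi+\xi_\alpha$ in each term. □

### 5.3 SOS-Convex Polynomials Do Not Correlate with the Waves

Let $v=1-2\eta$ and

$$E=\{x:\ p-\sqrt p\,L\le|x|^2\le16p,\ |h(x)|\le\sigma L\}.$$

**Lemma 5.4.** *Let $G$ be sos and sos-convex of degree at most $d$, with $\int_{B_R}GF\le1$. Then*

$$\int_EG\gamma_v\le8,\qquad\Big|\int_EGh\gamma_v\Big|\le p^2m^{-1/2}.$$

*Moreover, the $\gamma_v$-mass outside $E$ is negligible.*

*Proof.* Write $PG(x)=\mathbb{E}G(x+\zeta)$. By (2.1), $PG-G$ is sos. We will use this to bound $\Phi$ from above, and the fact that $G$ is sos to bound it from below.

**Step 1: the size of $G$.** For each $x$, the event

$$\{|h(x+\zeta)|\le1,\ |h(x-\zeta)|\le1,\ |\zeta|\le\sqrt p\}$$

is symmetric in $\zeta$, and by (5.2) it has probability at least $1/2$. Jensen's inequality conditional on this event gives

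$$G(x)\le2\,\mathbb{E}\big[G(x+\zeta);\ |h(x+\zeta)|\le1,\ |\zeta|\le\sqrt p\,\big].$$

Integrate against $\gamma_{1-\eta}$. We have $\gamma_1\le e^{1-\tau}F$ where $|h|\le1$, and $\tau\ge p/8$ outside $B_{3\sqrt p}$. Therefore

$$\int_{B_{3R/4}}G\gamma_{1-\eta}\le2e,\qquad\int_{B_{3R/4}\setminus B_{4\sqrt p}}G\gamma_{1-\eta}\le2e^{1-p/8}. \tag{5.3}$$

Since $\gamma_{1-\eta}\ge e^{-Cd}$ on $B_R$, Lemma 2.1 gives $G(x)\le e^{Cd(1+|x|/R)}$ everywhere. Also $\mathbb{E}e^{Cd|\zeta|/R}\le e^{C'p}$, because $\eta(d/R)^2=p$. Thus, for an absolute $C_1$,

$$G(x)\le PG(x)\le\big(\mathbb{E}G(x+\zeta)^2\big)^{1/2}\le e^{C_1d(1+|x|/R)}. \tag{5.4}$$

**Step 2: an analytic cutoff.** Take a constant $C_2$ much larger than $C_1$. Put $s=R^2/(C_2d)$ and $u=\mathbf 1_{B_{R/4}}*\gamma_s$. Note that $\eta\le s$ and $sp=o(R^2)$. For $t\ge R/16$, both $|\zeta|$ and $|N(0,sI)|$ exceed $t$ with probability at most

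$$e^{-t^2/(8s)}=e^{-C_2dt^2/(8R^2)}. \tag{5.5}$$

In particular, $1-u\le e^{-C_2d/512}$ on $B_{R/8}$, and $u(x)\le e^{-C_2d|x|^2/(32R^2)}$ for $|x|\ge R/2$.

**Step 3: positivity.** Let $Q$ be $G$ or $PG-G$. Write $Q=|q|^2$ with $q$ a vector of polynomials, and put $\psi=qu\sqrt{\gamma_v}$. This function is entire, and

$$|u(x+iy)|\le e^{|y|^2/(2s)}u(x),\qquad|\sqrt{\gamma_v}(x+iy)|\le e^{|y|^2}\sqrt{\gamma_v}(x).$$

By (5.4), Lemma 2.1(2) and Step 2, we have $\int|\psi(x+iy)|\,dx\le e^{Cd}$ for $|y|\le R$. Shifting the contour gives

$$|\hat\psi(\xi)|\le e^{Cd-R|\xi|}.$$

Recall that $d=R\Omega$, and note that $\int e^{-R|\xi|}d\xi\le C^p$. For a large constant $C_3$, removing all frequencies outside $B_{C_3\Omega}$ therefore changes $|\psi|^2$ by at most $e^{-d}$ in $L^1$. Since $k\omega^2=\Omega^2\sqrt L$, Lemma 5.3 applies to every component of the truncated function. Consequently

$$\Phi[Qu^2\gamma_v]\ge-|\mathcal A|e^{-d}=-o(1). \tag{5.6}$$

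**Step 4: boundedness.** Let $G_0=G\mathbf 1_{B_{4\sqrt p}}$. We claim that

$$\int|u^2PG-PG_0|\,\gamma_v\le e^{-cp}. \tag{5.7}$$

There are three contributions.

- The part of $G$ on $B_{3R/4}\setminus B_{4\sqrt p}$ is controlled by (5.3), because $\gamma_v*\gamma_\eta=\gamma_{1-\eta}$.
- For the part outside $B_{3R/4}$, either $|x|\ge R/2$ or $|\zeta|\ge R/4$. The decay of $u$, or Cauchy–Schwarz and (5.5), together with (5.4) bounds its contribution by $e^{-d}$.
- For $(1-u^2)PG_0$, either $|x|\le R/8$ or $|\zeta|\ge R/16$. The contribution is again at most $e^{-d}$.

This proves (5.7).

If $X\sim\gamma_v$ is independent of $\zeta$, the law of $X$ given $X+\zeta$ is Gaussian with covariance at least $\eta I/2$. By (5.1) and (5.3), for $\alpha\in\mathcal A$,

$$\Big|\int(PG_0)\gamma_ve^{-i\xi_\alpha^Tx}dx\Big|=\big|\mathbb{E}\,G_0(X+\zeta)e^{-i\xi_\alpha^TX}\big|\le2e\cdot e^{-L^2|\alpha|^2/8}.$$

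The sum over $\alpha$ is at most $2e\big(\sum_{j\in\mathbb{Z}}e^{-L^2j^2/8}\big)^m=2e+o(1)$. Since $|\mathcal A|e^{-cp}=o(1)$, (5.7) gives $\Phi[u^2(PG)\gamma_v]\le6$. Combining this with both cases of (5.6), we find that $\Phi_G:=\Phi[Gu^2\gamma_v]$ satisfies

$$|\Phi_G(\theta)|\le7\quad\text{for all }\theta. \tag{5.8}$$

**Step 5: the correlation.** Let $\theta$ be uniform on the torus. For a trigonometric polynomial $T$ with frequencies in $\mathcal A$,

$$\mathbb{E}_\theta[\Phi_GT]=\int Gu^2\gamma_v\,T(\xi_1^Tx,\dots,\xi_m^Tx)\,dx. \tag{5.9}$$

Average $\Phi_G$ against the Riesz product $\prod_j(1+t\epsilon_j\cos\theta_j)$, which is a probability density for $|t|\le1$. The result is a polynomial in $t$ of degree at most $k$, bounded by 7 on $[-1,1]$. Bernstein's inequality bounds its derivative at zero by $7k$. By (5.9), this says that

$$\Big|\int Ghu^2\gamma_v\Big|\le7kw\le10\,pm^{-1/2}. \tag{5.10}$$

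Taking $T=1$ gives $\int Gu^2\gamma_v\le7$. Also $(1-u^2)G\le e^{-d}$ on $B_{4\sqrt p}$. Since $|h|\le m$, it remains to show that $Gu^2\gamma_v$ has negligible mass outside $E$. We check each condition in the definition of $E$.

- Outside $B_{4\sqrt p}$ we have $\gamma_v\le\gamma_{1-\eta}$, so (5.3), (5.4) and the decay of $u$ suffice.
- The region $|x|^2<p-\sqrt pL$ has $\gamma_v$-mass at most $e^{-cL^2}$. Spherical means of a convex function increase with the radius, so the $G\gamma_v$-mass of this region is at most $Ce^{-cL^2}$.
- Take $j=\lceil L\rceil$ and $T=(w\sum_i\epsilon_i\cos\theta_i)^{2j}$ in (5.9). The sum is subgaussian, so $\int Gu^2\gamma_vh^{2j}\le7(C\sigma\sqrt j)^{2j}$. The mass of $\{|h|>\sigma L\}$ is thus at most $7(C/\sqrt L)^{2j}$.

The last assertion of the lemma follows from these estimates with $G=1/4$. □

### 5.4 Proof of Proposition 5.1

Let $\bar h$ be the mean of $h$ under $\gamma_v$ conditioned on $E$, and define

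$$\phi=(h-\bar h)\gamma_v\mathbf 1_E,\qquad f_1=f_0+\phi/100.$$

Lemma 5.4 with constant $G$ gives $|\bar h|\le5p^2m^{-1/2}$. On $E$ we have $\gamma_v\le2\gamma_1$, because $\eta\sqrt pL=o(1)$. Hence $\gamma_v\le24f_0$ on $E$, and $f_1$ is an even probability density. By homogeneity, Lemma 5.4 yields

$$\Big|\int G\phi\Big|\le p^3m^{-1/2}\int Gf_0 \tag{5.11}$$

for every $G$ as in (2). This proves (2).

By (5.2) and Lemma 5.4, $\int h\phi=(1+o(1))\sigma^2$. By (5.11), $\int|x|^2\phi=o(\sigma^2)$. The integral $\int\tau\phi$ is negligible, since $\tau$ vanishes on $B_{2\sqrt p}$. Finally, $\int\phi^2/f_0\le25\sigma^2$. Bounding KL by the chi-squared divergence, we obtain

$$H(f_1)-H(f_0)=\frac1{100}\int V\phi-\mathrm{KL}(f_1\|f_0)\ge\Big(\frac{1-o(1)}{100}-\frac{25}{10^4}\Big)\sigma^2\ge\frac{\sigma^2}{200}.$$

This is (1). □

### 5.5 Proof of Theorem 3.1(ii)

We return to the notation of Section 3. Split the coordinates into $J=\lceil L^{11}\rceil$ blocks of nearly equal dimensions $p_j$. In each block, apply Proposition 5.1 with $b=a+2$, with

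$$\Omega=(2p/J)^{3/4}L\varepsilon^{-1/4},$$

and with radius $R'=\min\{R/\sqrt J,\Omega\}$. Its hypotheses hold, and $R'\Omega\ge D/L^{15}$. Each block gains entropy at least $c\varepsilon L^{-10}$.

Let $V$ be the sum of the block potentials, and let $f\propto e^{-V}$ on $K$. Then $f\in\mathcal W$. The product $\Pi$ of the block balls lies in $K$, and it has $f$-mass at least $1/2$ by concentration.

Obtain $f'$ from $f$ by replacing its conditional law on $\Pi$ with the product of the densities $f_1$. Both $f$ and $f'$ are even, and

$$H(f')-H(f)\ge cJ\varepsilon L^{-10}\ge2\varepsilon.$$

Now let $e^{-g}\in\mathcal F_d$ with $d\le D/L^{15}$. The polynomial $G(x)=g(x)-g(0)-\nabla g(0)^Tx$ is sos and sos-convex. Both properties survive averaging over all blocks but one. Changing the blocks one at a time therefore gives

$$\mathbb{E}_{f'}G\le(1+t)\,\mathbb{E}_fG,\qquad t=p^{-a-2}.$$

Let $X'\sim f'$. Since $G(0)=0$, convexity and evenness imply

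$$\mathbb{E}\,g((1-t)X')\le g(0)+(1-t)(1+t)\,\mathbb{E}_fG\le\mathbb{E}_f\,g.$$

By (2.2), the left side is at least $H(f')+p\log(1-t)$. Hence

$$\mathrm{KL}(f\|e^{-g})\ge2\varepsilon+p\log(1-t)>\varepsilon.\qquad\square$$

### 5.6 Proof of Theorem 3.1(iii)

Work in a block of dimension $p_j$, with potential $V_j=|x|^2/2-\tau+h$. Take $r=C\sqrt{p_j}$ with $C$ large, and let $l$ be the least even integer above $10\omega r$. For $\varepsilon=1$, the number $l$ has order $p_j^{3/4}L^2$, so $l+2\le p^{3/4}$.

Let $h_l$ be the Taylor polynomial of $h$ of degree $l$. On $B_r$, the cosine series shows that $h-h_l$ and its Hessian are bounded by $e^{-l}$. Outside $B_r$, we have

$$\sum_{i\le l}\frac{(\omega|x|)^i}{i!}\le e^{\omega r}\Big(\frac{|x|}r\Big)^l,$$

so $h_l$ and its Hessian are bounded by $(2|x|/r)^l$. It follows that

$$s_j=|x|^2/2+h_l+(4|x|/r)^{l+2}$$

is globally convex, and that

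$$0\le s_j-V_j+e^{-l}\le2e^{-l}+\tau+2(4|x|/r)^{l+2}.$$

The norm of the block has mean at most $\sqrt{2p_j}$ and Gaussian concentration. The right side therefore has $f$-expectation at most $e^{-cl}$.

Sum $s_j+e^{-l}$ over the blocks. The resulting potential is at least $V$, so its normalizing constant is no larger. After normalization, its divergence from $f$ is at most the sum of the expectations above, which is at most $e^{-\sqrt p}$. □

## 6 Sample Complexity of the Estimator

In this section $R=100\sqrt p$, so $D=100p\Lambda$. Every $f\in\mathcal W$ lies between $C^{-p}$ and $C^p$ on $K$. We write $\mathbb{E}_n$ for the sample average.

### 6.1 Proof of Theorem 3.2(i)

Take $d=O(p\Lambda)$ and $e^{-g^*}\in\mathcal F_d$ with divergence at most $\varepsilon/2$, as constructed in Section 4.2. By Lemma 2.1(1), all polynomials $q$ of degree at most $d$ satisfy

$$\sup_Kq^2\le M\,\mathbb{E}_fq^2,\qquad M=(C\Lambda)^p.$$

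Under this condition, the matrix Chernoff bound [Cohen et al. (2013), Theorem 1] gives $|\mathbb{E}_nq^2-\mathbb{E}_fq^2|\le t\,\mathbb{E}_fq^2$ for all such $q$, with probability at least $1-2Me^{-ct^2n/M}$.

Take $t=\varepsilon/(20p)$ and $n\ge2^pM$. The probability then tends to 1. With probability tending to 1, the sample mean is also within $t$ of $\mathbb{E}_fX$.

Let $e^{-g}\in\mathcal F_d$. Apply (2.1) at a minimizer of $g$ on $K$. This writes $g-\min_Kg$ as an sos polynomial plus an affine function $\lambda$ that is nonnegative on $K$. Since $|\mathbb{E}_fX|\le R-1$, we have $|\nabla\lambda|\le\mathbb{E}_f\lambda$. Lemma 2.2 now gives

$$|\mathbb{E}_ng-\mathbb{E}_f\,g|\le t\,(\mathbb{E}_f\,g-\min_Kg)\le2t\big(\mathrm{KL}(f\|e^{-g})+p\big).$$

If $\mathbb{E}_ng\le\mathbb{E}_ng^*$, it follows that

$$(1-2t)\,\mathrm{KL}(f\|e^{-g})\le(1+2t)\varepsilon/2+\varepsilon/5,$$

so the divergence is at most $\varepsilon$. By Lemma 2.2 these $g$ form a compact set, so a maximizer also exists. □

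### 6.2 Proof of Theorem 3.2(ii)

Take $f$ from Theorem 3.1(ii). That theorem excludes all degrees $d\le D/L^{15}$. We show that all larger degrees overfit. The argument quantifies the variance shrinkage that is familiar for the unrestricted estimator [Dümbgen et al. (2011)].

Put $\delta=c_1pn^{-2/p}$, where $c_1$ is a small constant. The assumption on $n$ gives

$$\delta\ge c_1L^{32}\sqrt{p\varepsilon}. \tag{6.1}$$

Let $r_0^2=\mathbb{E}_f|X|^2$. Since $\operatorname{Var}_f|X|^2\le Cp$, the event

$$\mathbb{E}_n|x|^2\le r_0^2+\delta/10$$

has probability at least $1-Cp/(n\delta^2)$. This tends to 1: if $n\le2^p$ then $\delta\ge c_1p/4$, and otherwise (6.1) suffices. Work on this event, and suppose that $\hat f=\hat f_{n,d}$ has divergence at most $\varepsilon$ for some $d>D/L^{15}$. Lemma 2.2 gives $\hat f\le C^p$.

Let $\varphi$ be the convex envelope of $|x|^2/2-\delta\mathbf 1_{\{x_1,\dots,x_n\}}(x)$, and put $b_0=|x|^2/2-\varphi$. Then $0\le b_0\le\delta$, and $b_0$ has two further properties.

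- It vanishes at points whose distance from the sample is at least $\sqrt{2\delta}$. At such a point, the tangent plane to $|x|^2/2$ is an admissible minorant.
- It is at least $\delta/4$ at $x_i+y$ when $|y|^2\le\delta/2$. This follows from convexity between $x_i$ and $x_i+2y$.

Apply Lemma 4.1 to $\varphi$ with $r=R$. By (6.1), $\mathbb{E}|Y|^2\le CL^{30}\sqrt{p\varepsilon}\le\delta/4$. After subtracting a constant, we obtain an sos-convex $g$ of degree at most $d$ with

$$g(x)=|x|^2/2-b(x)+o(\delta)\quad\text{on }K,\qquad b(x)=\mathbb{E}\,b_0(x+Y).$$

Markov's inequality gives $b(x_i)\ge\delta/8$ for every $i$. On the other hand, for small $c_1$,

$$\int b\hat f\le C^p\,\delta\,n\operatorname{vol}(B_{\sqrt{2\delta}})\le\delta(C'c_1)^{p/2}=o(\delta).$$

Adding a positive multiple of $g$ to $-\log\hat f$ is feasible. First-order optimality therefore gives $\int g\hat f\le\mathbb{E}_ng$, and so

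$$\mathbb{E}_{\hat f}|X|^2\le r_0^2-\delta/8. \tag{6.2}$$

It remains to turn this shift into a divergence. A shell $\{||x|-r_0|\le C\}$ has $f$-mass at least $1/2$. As $\mathrm{KL}(f\|\hat f)\le1$, its $\hat f$-mass is at least $c$. The function $r\mapsto\int_{B_r}\hat f$ is log-concave by Prékopa's theorem, and it drops by a fixed factor across the shell. Consequently

$$\mathbb{P}_{\hat f}(|X|\le r_0-t)\le Ce^{-ct}\qquad(t\ge0).$$

Let $Z=\min\{(|x|^2-r_0^2)/\sqrt p,\ L^2\}$. Its second moment is at most $CL^4$ under both densities, and $\mathbb{E}_fZ$ is negligible. By (6.2) and Cauchy–Schwarz,

$$\frac\delta{9\sqrt p}\le\int Z(f-\hat f)\le CL^2\,\big\|\sqrt f-\sqrt{\hat f}\big\|_2\le CL^2\sqrt\varepsilon.$$

This contradicts (6.1). □

### 6.3 Proof of Theorem 3.2(iii)

For $f\in\mathcal W$ with potential $V$, let $F\propto e^{-V}$ be the corresponding density on all of $\mathbb{R}^p$. The harmonic oscillator $\mathcal H=-\Delta+|x|^2/4-p/2$ has eigenvalues $0,1,2,\dots$. Its eigenfunctions with eigenvalue at most $l$ span a space of dimension $\binom{p+l}p$. A direct computation gives

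$$\mathcal H\sqrt F=U\sqrt F,\qquad U=\frac{\Delta V}2-\frac{|\nabla V|^2}4+\frac{|x|^2}4-\frac p2.$$

We have $\mathbb{E}_FU\le Cp$. Lemma 2.3 and the Poincaré inequality give $\operatorname{Var}_FU\le Cp$. These are the mean and variance of the spectral measure of $\sqrt F$. For $l\ge Cp$, Chebyshev's inequality thus puts $\sqrt F$ within squared $L^2$ distance $Cp/l^2$ of that space.

Choose $l=\lceil Cp/\sqrt\varepsilon\rceil$ and take a net of the unit ball of the space. Conditioning on $K$ increases Hellinger distances by at most a constant factor. We obtain a finite set $\mathcal N\subset\mathcal W$, with $\log|\mathcal N|\le(C/\sqrt\varepsilon)^p$, such that every $f\in\mathcal W$ has some $f'\in\mathcal N$ with

$$\|\sqrt f-\sqrt{f'}\|_2^2\le c\varepsilon/p.$$

All log-likelihood ratios within $\mathcal W$ are bounded by $Cp$. For small $c$, the elementary inequality

$$t\log t-t+1\le C(1+\log_+t)(\sqrt t-1)^2$$

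then gives $\mathrm{KL}(f\|f')\le\varepsilon/2$.

Let $\tilde f_n$ maximize (1.1) over $\mathcal N$. By Hoeffding's inequality, its divergence exceeds $\varepsilon$ with probability at most $|\mathcal N|e^{-cn\varepsilon^2/p^2}$. This tends to zero for the stated sample sizes. □

## 7 Future Work

The arguments leave several questions open.

1. Other losses.
   Our lower bounds concern the divergence that maximum likelihood targets. They do not exclude a lower-degree fit in total variation whose potential is very large on a small set.

2. Sharper ranges.
   We have not optimized the logarithmic factors, and we have not determined the necessary degree when the permitted error is a positive power of $p$.

3. Other regularizers.
   Theorem 3.2 shows that bounding the degree cannot balance approximation against overfitting with $2^{O(p)}$ samples. It would be useful to know whether a semidefinite-representable penalty can do so.
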